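# Limits of Approximation for Facility Location with Network Effects and Bounded Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the facility location model of Kung and Liao, revenue is a concave function $g$ of stand-alone and pairwise network benefits. Their performance guarantees require identical network benefits and a kink-shaped $g$. We determine when a guarantee exists without these two restrictions. Let $g$ be bounded, analytic at zero, and efficiently computable, and let some facility be profitable by itself. Unless P = NP, an approximation ratio polynomial in the number of locations $n$ and the critical ratio $r$ is attainable if and only if $(g^{-1})'-(g^{-1})'(0)$ is superadditive. When this condition fails, even ratio $2^{\mathrm{poly}(n)}$ is unattainable. For $r>0$, the best ratio is $(1+r)n$ for kink demand and $(1+r)n^2$ for exponential demand, each up to a factor $n^{\varepsilon}$.

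**Keywords:** location, network effect, hardness of approximation, superadditive function.

## 1 Introduction

A bike-sharing station is worth little until there is another station to ride to. It is worth little again once the city is full of stations. Kung and Liao (2018) capture both effects in one model. Each open facility and each pair of open facilities contributes a benefit, a concave *effective demand function* $g$ converts the total benefit into revenue, and construction costs are subtracted.

Their algorithm, ARSA, earns at least $1/(2+r)$ of the optimal profit, where the *critical ratio* $r$ compares the worst single facility with the best one. This guarantee requires identical network benefits and $g(w)=\min\{w,B\}$. They ask whether a guarantee survives when network benefits differ, whether a smooth $g$ can be replaced by a kink without losing the guarantee, and whether a pseudopolynomial exact algorithm exists.

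In this study, we address these questions for arbitrary network benefits and every bounded, efficiently computable $g$ that is analytic at zero. Consider the marginal benefit needed to attract further demand once $u$ units have been attracted. Let $\phi(u)$ be its excess over the corresponding amount in an empty market. Our main result is that superadditivity of $\phi$ decides whether a guarantee exists. If $\phi$ is superadditive, the gain from combining many facilities is controlled by the gains of small groups, and a guarantee follows. If superadditivity fails at even one pair of points, two facilities can hide a subset sum problem, and every polynomial-time algorithm can be exponentially far from optimal unless P = NP.

We also find the best ratios, up to $n^\varepsilon$, for the two demand functions in the experiments of Kung and Liao. For fixed $r>0$, the ratio is linear in $n$ for the kink and quadratic for the exponential function. With arbitrary network benefits, therefore, no polynomial-time method carries the guarantee for a kink over to exponential demand unless P = NP. The quadratic lower bound holds even when all facilities are alike and the network benefits agree up to a factor $1+o(1)$.

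Section 2 reviews earlier work, and Section 3 states the model and the classification. We prove the guarantees in Section 4 and the lower bounds in Section 5. Section 6 describes the cases that remain open.

## 2 Literature review

Aboolian et al. (2007) study competitive location with concave demand and a budget. For profit maximization without network benefits, Ahmed and Atamtürk (2011) prove weak NP-hardness with an exponential $g$. Kung and Liao (2018) extend this to a wide class of concave functions. Both proofs encode a numerical target as the maximizer of $g(w)-\mu w$, and we use this device in Proposition 3. Neither result excludes an approximation scheme. He et al. (2026) classify a different location model by the shape of its distance-decay function. We know of no published approximation lower bound for the present model, and of no published guarantee for arbitrary network benefits with a nonlinear $g$.

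General results on set functions do not settle these questions. The profit need not be submodular, as two facilities with only a network benefit show. Hence the results of Feige et al. (2011) and Sviridenko et al. (2017) do not apply. Bai and Bilmes (2018) allow complementarities but require a monotone objective. Taylor (2016) gives an $O(n^{2/5+\varepsilon})$-approximation for the quadratic knapsack problem, where costs are constrained rather than subtracted.

Several of our tools have earlier sources. When $\phi$ is convex, Lemma 1 follows from Popoviciu's Hornich–Hlawka inequality for 3-convex functions (see Niculescu and Sra, 2023, Theorem 3). We show that superadditivity suffices once there are enough variables. The two-stage selection in Proposition 2 adapts the greedy procedure of Feige et al. (2001) for dense subgraphs. Proposition 5 uses the standard link between cliques and quadratic optimization (Motzkin and Straus, 1965). Proposition 4 uses the theorem of Zuckerman (2007), building on Håstad (1999), that for every $\theta>0$ it is NP-hard to approximate the maximum clique of an $N$-vertex graph within $N^{1-\theta}$.

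## 3 Model and approximability

### 3.1 The profit maximization problem

There are $n$ locations with rational stand-alone benefits $s_i\ge0$, network benefits $t_{ij}=t_{ji}\ge0$, and costs $h_i>0$. For a set $S$ of locations, $s(S)$ and $h(S)$ are sums over its members, and $t(S)$ is the sum over its unordered pairs. The problem is to maximize

$$z(S)=g(w(S))-h(S),\qquad w(S)=s(S)+t(S).$$

Let $z^*$ be the optimal value. An algorithm has *ratio* $\rho$ if it always earns at least $z^*/\rho$. A ratio is *attainable* if some polynomial-time algorithm has it for all large $n$.

The function $g$ is fixed, and constants may depend on it. All derivatives are right derivatives. We make two assumptions throughout.

**Assumption 1.** *The function $g$ is nondecreasing and concave, with $g(0)=0$, $g'(0)=1$, and $U=\sup g<\infty$. It equals a convergent power series on some interval starting at zero. For rational $w$, the value $g(w)$ can be computed within $2^{-b}$ in time polynomial in $b$ and the length of $w$.*

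The slope at zero is a normalization, and $U$ is the market size. The function may have corners away from zero. Note that $g$ is subadditive and 1-Lipschitz.

**Assumption 2.** *The best single-facility profit $\delta=\max_i z(\{i\})$ is positive.*

**Definition 1.** *The critical ratio is $-\min_i z(\{i\})/\delta$. For $r\ge0$, an $r$-instance is an instance whose critical ratio is at most $r$.*

Under the assumptions of Kung and Liao, $z(\{i\})=s_i-h_i$, so this extends their definition. In our lower bounds, $r$ is either a rational constant or a rational-valued function $r(n)\ge1$ computable in time polynomial in $n$.

Our algorithms return the best of polynomially many sets, and we count a comparison of profits as one step. In the bit model, it suffices to evaluate profits within $\delta/4$. This at most doubles the ratio and takes time polynomial in the input length and $\log(1/\delta)$. Our lower bounds are in the bit model, and $\log(1/\delta)$ is polynomially bounded in all of them.

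### 3.2 Effective demand function and approximability

Let $L:[0,U)\to[0,\infty)$ be the inverse of $g$, so that $L(u)$ is the benefit needed to attract demand $u$. It is convex, and it is analytic at zero. Define

$$\phi(u)=L'(u)-1.$$

This function is nondecreasing and right-continuous, with $\phi(0)=0$. It is *superadditive* if

$$\phi(u+v)\ge\phi(u)+\phi(v)\quad\text{whenever }u,v\ge0,\ u+v<U.$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and P ≠ NP. For every $\varepsilon>0$, the following hold on $r$-instances.*

*(a) If $\phi$ is not superadditive, ratio $2^{\pi(n)}$ is unattainable for every polynomial $\pi$, even when $r=0$.*

*(b) If $\phi$ is superadditive, ratio $(1+r)n^2$ is attainable. If also $g''(0)<0$, ratio $(1+r)n^{2-\varepsilon}$ is unattainable.*

*(c) If $\phi$ is superadditive and $g$ is linear near zero, ratio $O((1+r)n)$ is attainable. When $r>0$, ratio $(1+r)n^{1-\varepsilon}$ is unattainable for every $g$.*

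The theorem follows from Propositions 1–5, with constant factors absorbed by adjusting $\varepsilon$. Table 1 gives examples.

| $g(w)$ | $\phi(u)$ | Best ratio, up to $n^\varepsilon$ |
|---|---|---|
| $\min\{w,B\}$ | $0$ | $(1+r)n$ |
| $B(1-e^{-w/B})$ | $u/(B-u)$ | $(1+r)n^2$ |
| $w/(1+w)$ | $(1-u)^{-2}-1$ | $(1+r)n^2$ |
| $\min\{w,(w+1)/2,3\}$ | $0$ on $[0,1)$, $1$ on $[1,3)$ | worse than $2^{\mathrm{poly}(n)}$ |
| $0.8(1-e^{-w})+0.004(1-e^{-50w})$ | strictly concave near $0$ | worse than $2^{\mathrm{poly}(n)}$ |

Table 1: Approximability for $r>0$ and rational $B>0$, assuming P ≠ NP

In the last row, $\phi''(0)=3g''(0)^2-g'''(0)=349.92-500.8<0$. Thus adding an easily attracted segment that makes up less than 0.5% of the market can destroy the guarantee for exponential demand.

## 4 Algorithms and worst-case performance analysis

### 4.1 Bounding the synergy of a set

For $a,c\ge0$ with $a+c<U$, let

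$$D(a,c)=L(a+c)-L(a)-L(c)=\int_0^c[\phi(a+y)-\phi(y)]\,dy. \tag{1}$$

Two facilities with separate revenues $a$ and $c$ need network benefit $D(a,c)$ to have joint revenue $a+c$. The function $D$ is nonnegative and nondecreasing in $a$.

**Lemma 1.** *Suppose that $\phi$ is superadditive. There is a constant $m\ge2$ such that, if $k\ge m$, $a_1,\dots,a_k\ge c\ge0$, and $A=\sum_i a_i<U-c$, then*

$$\sum_i D(a_i,c)\le D(A,c).$$

*If $\phi$ is convex, we may take $m=2$.*

*Proof.* Let $\psi(u)=\phi(u)-\phi'(0)u$. This function is superadditive, so $\psi(u)\ge N\psi(u/N)\to0$ as $N\to\infty$. It is therefore nonnegative and nondecreasing. The linear part of $\phi$ contributes $\phi'(0)ac$ to (1), which is additive in $a$. Hence it suffices to fix $y\in[0,c]$, set $f(a)=\psi(a+y)-\psi(y)$, and prove

$$\sum_i f(a_i)\le f(A). \tag{2}$$

If $\phi$ is convex, (2) holds because $f$ is convex and $f(0)=0$.

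In general, the power series of $\psi$ at zero either vanishes or begins with a positive term of degree at least two. We may thus fix $\theta\in(0,U/3)$ such that, on $[0,3\theta]$, $\psi$ is convex and $u\psi'(u)\ge\frac32\psi(u)$. For $0\le v\le u$ with $u+v\le3\theta$, this gives

$$\psi(u+\tfrac23v)\ge\psi(u)+\tfrac23v\psi'(v)\ge\psi(u)+\psi(v). \tag{3}$$

Set $M=\lceil3U/\theta+9\rceil$ and $m=\lceil2MU/\theta\rceil$. Then $y\le U/m\le\theta/2$, so $f$ is convex on $[0,2\theta]$. Replacing several numbers of total at most $2\theta$ by their sum therefore cannot decrease the left side of (2).

The $2M$ smallest $a_i$ have total at most $2MU/k\le\theta$. Merge them in two groups of $M$ to obtain numbers $u\ge v\ge My$. Among the other numbers, repeatedly merge two that are both at most $\theta$. This leaves $b_1,\dots,b_\ell$ with $\ell\le U/\theta+1$, so $\ell+2\le M/3$. By $\psi(y)\ge0$ and (3),

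$$\begin{aligned}\sum_i f(a_i)+\psi(y)&\le\psi(u+y)+\psi(v+y)+\sum_j\psi(b_j+y)\\&\le\psi\big(u+y+\tfrac23(v+y)\big)+\sum_j\psi(b_j+y).\end{aligned}$$

The arguments in the last line sum to at most $A+(\ell+2)y-v/3\le A$. By superadditivity and monotonicity, that line is at most $\psi(A+y)$. This proves (2). □

Let $p_i=g(s_i)$ be the revenue of facility $i$ alone. Define the *synergy* of a set as

$$\sigma(S)=\max\{0,\ g(w(S))-p(S)\}=\max\Big\{0,\ z(S)-\sum_{i\in S}z(\{i\})\Big\},$$

and write $\sigma_{ij}=\sigma(\{i,j\})$.

**Lemma 2.** *Suppose that $\phi$ is superadditive. Every set $S$ has a subset $T$ with $|T|\le m$ such that*

$$\sigma(S)\le\sigma(T)+\sum_{\{i,j\}\subseteq S}\sigma_{ij}.$$

*Proof.* We may assume that $S=\{1,\dots,k\}$, $k>m$, and $p_1\ge\dots\ge p_k$. Let $S_j=\{1,\dots,j\}$, $T=S_m$, and $\eta=\sigma(T)$. If $p(S)+\eta\ge U$, then $\sigma(S)\le\eta$ and we are done. Otherwise $s_i=L(p_i)$ for all $i\in S$.

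Let $t'_{ij}=\min\{t_{ij},D(p_i,p_j)\}$, and let $w'$ be the total benefit computed with $t'$. We claim that

$$w'(S_j)\le L(p(S_j)+\eta)\qquad(m\le j\le k).$$

For $j=m$, this follows from $w'(T)\le w(T)$ and the definition of $\eta$. For $j>m$, write $A=p(S_{j-1})$. Induction, Lemma 1, and the monotonicity of $D$ give

$$\begin{aligned}w'(S_j)&\le L(A+\eta)+L(p_j)+\sum_{i<j}D(p_i,p_j)\\&\le L(A+\eta)+L(p_j)+D(A+\eta,p_j)=L(A+\eta+p_j).\end{aligned}$$

In particular, $g(w'(S))\le p(S)+\eta$.

Now restore the truncated benefits one at a time. If $t_{ij}>t'_{ij}$, the current total benefit is at least $w'(\{i,j\})=L(p_i+p_j)$. By concavity, restoring $t_{ij}$ raises revenue by at most

$$g\big(L(p_i+p_j)+t_{ij}-t'_{ij}\big)-p_i-p_j=\sigma_{ij}.$$

Summing these increases completes the proof. □

### 4.2 Enumerating small sets

**Proposition 1.** *Suppose that $\phi$ is superadditive. Choosing the best set of at most $m$ facilities has ratio $(1+r)n^2$ on $r$-instances.*

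*Proof.* We may assume $n>m$. Let $z'\ge\delta$ be the profit obtained. Every enumerated set $T$ has $\sigma(T)\le(1+r|T|)z'$. Applying Lemma 2 to an optimal set gives

$$z^*\le\Big[n+(1+mr)+\binom n2(1+2r)\Big]z'\le(1+r)n^2z'.\qquad\square$$

For exponential demand, $\phi$ is convex and $m=2$. Proposition 4 will show that, in the worst case, no polynomial-time algorithm does much better than building the best one or two facilities.

### 4.3 Demand that is linear near zero

Suppose that $g(w)=w$ on $[0,2P]$ for a rational $P>0$, and let $J=\lceil\log_2n\rceil$. Call location $i$ *small* if $s_i\le P/2$. Its *level* is the largest $j\le J$ with $s_i\le2^{-j}P/2$, and its *weight* is $\bar s_i=2^{-j}$. Thus

$$2s_i/P\le\bar s_i\le4s_i/P+1/n. \tag{4}$$

Let $V_j$ be the set of locations of level $j$, let $W_j=V_0\cup\dots\cup V_j$, and let $d_j(i)=\sum_{l\in V_j\setminus\{i\}}t_{il}$. For each $j=0,\dots,J$, the algorithm takes three steps.

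1. Choose $A_j\subseteq W_j$ to maximize $d_j(A_j)$ subject to $\bar s(A_j)\le1$. After scaling, this is a knapsack problem with integer weights and capacity $2^j<2n$, which dynamic programming solves exactly.
2. Let $B_j$ consist of the $\min\{2^j,|V_j|\}$ locations $l\in V_j$ with the largest scores $\sum_{i\in A_j\setminus\{l\}}t_{il}$.
3. Set $T_j=A_j\cup B_j$.

It returns the best among the sets $T_j$ and the sets of at most $m$ facilities.

**Proposition 2.** *Suppose that $\phi$ is superadditive and $g$ is linear near zero. This algorithm has ratio $O((1+r)n)$ on $r$-instances.*

*Proof.* Let $z'$ be the profit obtained and $c=(1+r)z'$. Every candidate $T$ has $\sigma(T)\le c|T|$. We must show that $z^*=O(cn)$. Since $z^*\le U$, we may assume $cn<P$.

We have $|T_j|\le2^{j+1}$ and, by (4), $s(T_j)\le P$. Linearity gives $\sigma(T_j)\ge\min\{t(T_j),P\}$, and therefore $t(T_j)\le c2^{j+1}$. The scores in Step 2 sum to $d_j(A_j)$ over $V_j$, and the scores of $B_j$ count each pair in $T_j$ at most twice. Hence

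$$2t(T_j)\ge\frac{2^j}{2^j+|V_j|}\,d_j(A_j).$$

It follows that

$$\sum_jd_j(A_j)\le4c\sum_j(2^j+|V_j|)\le20cn. \tag{5}$$

Let $S$ be optimal. If $p(S)\ge U$, then $\sigma(S)=0$ and $z^*\le n\delta$. Otherwise, at most $2U/P$ members of $S$ are not small. By (4), the set $X$ of its small members has weight at most $K=\lceil4U/P+1\rceil$. Because the weights are powers of $1/2$, packing them in decreasing order splits $X$ into at most $K$ sets of weight at most one. Thus (5) yields

$$t(X)\le\sum_jd_j(X\cap W_j)\le K\sum_jd_j(A_j)\le20Kcn.$$

For pairs inside $X$, use $\sigma_{ij}\le t_{ij}$. There are at most $2Un/P$ other pairs in $S$, each with $\sigma_{ij}\le2c$. Lemma 2 now gives

$$z^*\le cn+cm+20Kcn+4Ucn/P=O(cn).\qquad\square$$

## 5 Lower bounds

### 5.1 An illustrative example

Let $g(w)=\min\{w,(w+1)/2,3\}$, for which $\phi(1)+\phi(1)>\phi(2)$. Create two *hubs* $A$ and $B$, each with stand-alone benefit and cost $1$, and let $t_{AB}=\tau\in(0,1)$. Every other location has $s_i=h_i=t_{Ai}=t_{Bi}\le1$ and no further network benefit. Each facility breaks even by itself.

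Suppose that the open facilities other than the hubs cost $x$ in total. With no hub, the profit is $g(x)-x\le0$. With one hub, it is $g(1+2x)-1-x\le0$. With both, it is

$$g(2+\tau+3x)-2-x=\min\{(x+\tau-1)/2,\ 1-x\}.$$

This is positive exactly when $1-\tau<x<1$. For tiny $\tau$, making any profit requires solving a subset sum problem. We now obtain the same behavior from any failure of superadditivity.

### 5.2 Demand without superadditivity

**Proposition 3.** *Suppose that $\phi$ is not superadditive, and let $\pi$ be a polynomial. Unless P = NP, ratio $2^{\pi(n)}$ is unattainable, even when all single-facility profits are positive and within a factor three of one another.*

*Proof.* We may assume that $\pi$ has nonnegative integer coefficients. We reduce from subset sum with positive integers $c_1,\dots,c_N$ and target $K\le C=\sum_ic_i$.

**Step 1: Constants.** Fix $a,b$ with $a+b<U$ and $\phi(a)+\phi(b)>\phi(a+b)$. By right-continuity, we may take them rational. Monotonicity forces $\phi(a),\phi(b)>0$. Choose rationals $\alpha\in(0,\phi(a))$ and $\beta\in(0,\phi(b))$ with $\alpha+\beta>\phi(a+b)$. Put

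$$w_0=L(a+b),\qquad\mu_0=g'(w_0)=1/L'(a+b).$$

Then $1/(1+\alpha+\beta)<\mu_0<1$. Also $w_0>L(a)+L(b)$, because the integrand in (1) is nonnegative and tends to $\phi(a)>0$ as $y\downarrow0$.

For $\mu>0$, define

$$G(\mu)=\max_{w\ge0}\{g(w)-\mu w\},\qquad X(\mu)=\frac{a+b-G(\mu)}{\mu}.$$

The function $G$ is finite and convex, so $X$ is continuous. Moreover $X(\mu)\le w_0$, with equality at $\mu_0$. We can therefore fix rationals $1/(1+\alpha+\beta)<\mu_1<\mu_2<\mu_0$ and a constant $\zeta>0$ such that

$$L(a)+L(b)+\zeta\le X(\mu)\le w_0\qquad(\mu_1\le\mu\le\mu_2). \tag{6}$$

Since $g'$ is right-continuous and tends to zero, there are dyadic rationals $w_2>w_1>w_0$ with $g'(w_1)>\mu_2$ and $g'(w_2)<\mu_1$. Finally, since $L'(0)=1$, we can fix $\theta\in(0,U)$ such that

$$L(x)/x\le\min\{L'(a)-\alpha,\ L'(b)-\beta,\ 1/\mu_2\}\qquad(0<x\le\theta). \tag{7}$$

Let $M=\lceil2w_2/\theta\rceil$. All these constants depend only on $g$.

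**Step 2: Isolating one benefit level.** Let $\eta=\Theta(1/C)$ be a power of $1/2$, with $\eta C$ below a sufficiently small constant. Call the nonnegative multiples of $\eta$ *grid points*. The slopes

$$d_j=\frac{g((j+1)\eta)-g(j\eta)}{\eta}$$

are nonincreasing. Their projections $\bar d_j$ onto $[\mu_1,\mu_2]$ equal $\mu_2$ at $j_1=w_1/\eta-1$ and $\mu_1$ at $j_2=w_2/\eta$. Let $\lambda=(\mu_2-\mu_1)/(j_2-j_1)=\Theta(\eta)$.

We use rational estimates $\tilde d_j\in[\mu_1,\mu_2]$ that are within $\lambda/4$ of $\bar d_j$ and exact at $j_1$ and $j_2$. Bisect $[j_1,j_2]$, always keeping a part on which $\tilde d$ drops by at least $\lambda$ per step on average. In polynomial time, we find $j$ with $\tilde d_{j-1}-\tilde d_j\ge\lambda$. Let $\mu\in(\mu_1,\mu_2)$ be the average of these two estimates. Then $d_{j-1}\ge\mu+\lambda/4$ and $d_j\le\mu-\lambda/4$.

Set $W=j\eta\in[w_1,w_2]$, $\gamma=\lambda\eta/4$, and $H=g(W)-\mu W-\gamma$. By concavity, at grid points $w$,

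$$g(w)-\mu w-H\quad\text{equals }\gamma\text{ if }w=W\text{ and is nonpositive otherwise.} \tag{8}$$

Since $g(w)-\mu w$ is 1-Lipschitz, $H=G(\mu)+O(\eta)$.

Compute a multiple $W_0$ of $\eta$ that exceeds $(a+b-H)/\mu$ by an amount in $[0,2\eta]$, and put

$$b'=H+\mu W_0-a\in[b,b+2\eta].$$

Then $W_0=X(\mu)+O(\eta)$. By (6) and the choice of $\eta$, we have $W_0\ge L(a)+L(b')$, and the integer $Q=(W-W_0)/\eta$ satisfies

$$(M+1)(C+1)\le\frac{w_1-w_0}{2\eta}\le Q\le\frac{w_2}{\eta}.$$

**Step 3: The instance.** Append to the list $M$ integers of sum $Q-K$, each equal to the floor or ceiling of $(Q-K)/M$. Each exceeds $C$, so a sublist of sum $Q$ must contain all of them. Thus the new list has a sublist of sum $Q$ if and only if the original instance is solvable. Every integer $c_i$ in the new list satisfies $\eta c_i\le\theta$.

Create hubs $A$ and $B$ with costs $a$ and $b'$. For each integer in the new list, create a location with cost $h_i=\mu\eta c_i\le\theta$. Give every location of cost $h$ the stand-alone benefit $L(h)$, so that it breaks even. The only network benefits are

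$$t_{AB}=W_0-L(a)-L(b'),\qquad (t_{Ai},t_{Bi})=\frac{\eta c_i-s_i}{\alpha+\beta}\,(\alpha,\beta).$$

By (7), $L(h_i)\ge h_i$, and $1/\mu<1+\alpha+\beta$, we have

$$0\le\eta c_i-s_i=h_i/\mu-L(h_i)\le(\alpha+\beta)h_i.$$

All benefits are thus nonnegative. Using (7) again,

$$s_i+t_{Ai}\le L'(a)h_i,\qquad s_i+t_{Bi}\le L'(b')h_i. \tag{9}$$

Let $T$ be the set of open facilities other than the hubs. With no hub open, subadditivity of $g$ makes the profit nonpositive. With only $A$ open, (9) and concavity bound the revenue by

$$g\big(L(a)+L'(a)h(T)\big)\le a+h(T),$$

so the profit is again nonpositive. The same holds for $B$. With both hubs open, the total benefit is the grid point $w=W_0+\eta c(T)$, and the cost is $a+b'+\mu(w-W_0)=H+\mu w$. By (8), the profit is $\gamma$ if $c(T)=Q$ and nonpositive otherwise.

**Step 4: Making every facility profitable.** Let $\xi=\gamma2^{-\pi(n)}/(4n)$. Lower every cost by $2\xi$, and round the data to nonnegative rationals so finely that rounding changes no profit by more than $\xi$. Polynomially many bits suffice, and $L$ can be evaluated by bisection because $g'$ is bounded away from zero on the relevant range. Costs stay positive because $\gamma=O(\eta^2)$.

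Every single facility now earns between $\xi$ and $3\xi$. A set with both hubs and $c(T)=Q$ earns at least $\gamma$. Every other set earns at most $(2n+1)\xi<\gamma2^{-\pi(n)}$. An algorithm with ratio $2^{\pi(n)}$ would therefore solve subset sum. □

### 5.3 Demand that is curved at zero

The next two reductions control the critical ratio in the same way. Suppose that all single-facility profits lie in $[-c,0]$, where $r>0$ and $c/r$ is small. Add a *reference location* with stand-alone benefit $2c/r$, cost $c/(2r)$, and no network benefits. Since $g'(0)=1$, its profit lies in $[c/r,2c/r]$, so we obtain an $r$-instance. By subadditivity of $g$, opening it raises the profit of any set by at most $2c/r$.

**Proposition 4.** *Suppose that $g''(0)<0$, $\varepsilon\in(0,1)$, and P ≠ NP.*

*(a) Ratio $n^{2-\varepsilon}$ is unattainable, even when all stand-alone benefits are equal, all costs are equal, every facility is profitable by itself, and $\max t_{ij}/\min t_{ij}=1+O(n^{-2})$.*

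*(b) For $r>0$, ratio $rn^{2-\varepsilon}$ is unattainable on $r$-instances.*

*Proof.* Write $g(w)=w-\kappa w^2+O(w^3)$ with $\kappa>0$. Given a graph on $N$ vertices, with $N$ large, put $s=N^{-8}$ and $u=N^{-20}$. Compute rationals $p$ and $t$ within $s^3$ of $g(s)$ and $2g(s)-g(2s)$, respectively. Then $t=2\kappa s^2+O(s^3)$.

Each vertex becomes a location with stand-alone benefit $s$. Set $t_{ij}=t+u$ on edges and $t_{ij}=t-N^2u$ on non-edges. These numbers are positive and agree up to a factor $1+O(N^{-2})$. If $S$ has $k$ vertices, $e$ edges, and $\bar e$ non-edges, then

$$\begin{aligned}g(w(S))-kp&=t(S)-\kappa s^2(k^2-k)+O(N^3s^3)\\&=u(e-N^2\bar e)+O(u/N).\end{aligned} \tag{10}$$

For large $N$, the error is at most $u/2$ in absolute value.

Let $\theta=\varepsilon/5$ and $K=\lceil N^\theta\rceil$. Suppose that the clique number $\omega$ is at least $N^{1-\theta}$. We show that either claimed ratio forces the algorithm to find a clique with more than $K$ vertices. Returning that clique, or a single vertex if none is found, approximates maximum clique within $N^{1-\theta}$ on every graph. This contradicts Zuckerman's theorem.

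For (a), set every cost to $p-u$. By (10), single facilities are profitable and non-cliques lose money. A clique with at most $K$ vertices earns at most $2uK^2$, whereas a maximum clique earns at least $u\omega^2/2$. The quotient is $\Omega(N^{2-4\theta})$, which exceeds $n^{2-\varepsilon}$.

For (b), set every cost to $p+Ku$. Single-facility profits lie in $[-2Ku,0]$. Non-cliques and cliques with at most $K$ vertices have nonpositive profit, whereas a maximum clique earns at least $u\omega^2/4$. Add a reference location with $c=2Ku$. A set then earns at most $4Ku/r$ unless its graph vertices form a clique of size greater than $K$. The quotient is $\Omega(rN^{2-3\theta})$, which exceeds $rn^{2-\varepsilon}$. □

If the network benefits in part (a) were exactly equal, profit would depend only on the number of open facilities, and the problem would be trivial. A vanishing perturbation of them makes it almost as hard as Proposition 1 allows.

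### 5.4 Arbitrary bounded demand

**Proposition 5.** *Suppose that $r>0$, $\varepsilon\in(0,1)$, and P ≠ NP. For every $g$ satisfying Assumption 1, ratio $rn^{1-\varepsilon}$ is unattainable on $r$-instances.*

*Proof.* Since $g(w)\le\min\{w,U\}$, the maximum $\nu=\max_{w>0}g(w)/\sqrt w$ exists. We reduce from deciding whether an $N$-vertex graph has a $k$-clique, where $3\le k\le N$. Put $\gamma=(k-1)^{-2}$.

The function $g(w)/\sqrt w$ is Lipschitz on a fixed interval around a maximizer. By grid search there, we find in polynomial time a rational $\tau$, and then a rational $H$, with

$$g(\tau)\ge(1-\gamma/8)\nu\sqrt\tau,\qquad(1-3\gamma/8)g(\tau)\le H\le(1-\gamma/4)g(\tau).$$

Replace each vertex by $M=N^d$ locations, for a constant $d$ chosen below. Each has stand-alone benefit $0$ and cost $c=H/(Mk)$. Copies of adjacent vertices have network benefit $\tau/\big(M^2\binom k2\big)$, and all other pairs have none.

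If there is a $k$-clique, its copies earn $g(\tau)-H\ge\gamma H/4$.

If there is none, the graph of copies has no $k$-clique either. By Turán's theorem, a set $S$ then spans at most $\frac{k-2}{k-1}|S|^2/2$ edges. Writing $y=|S|/(Mk)$, we obtain $w(S)\le(1-\gamma)\tau y^2$. Hence

$$g(w(S))\le(1-\gamma/2)\nu\sqrt\tau\,y\le(1-3\gamma/8)g(\tau)y\le Hy=h(S),$$

and no set is profitable.

After we add a reference location, the optimum is at least $\gamma H/4$ in the first case and at most $2c/r$ in the second. The quotient is at least $rN^{d-1}/8$, while $n=N^{d+1}+1$. For large $d$ and $N$, it exceeds $2rn^{1-\varepsilon}$. Evaluating the profit of the algorithm's output would thus distinguish the two cases. □

For constant $r$, all the data in this reduction can be given polynomially bounded numerators and a polynomially bounded common denominator. The problem is therefore strongly NP-hard, and it has no pseudopolynomial exact algorithm unless P = NP.

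## 6 Concluding remarks

Under Assumption 1 and P ≠ NP, superadditivity of $\phi$ decides whether the model with arbitrary network benefits has a guarantee polynomial in $n$ and $r$. For $r>0$, dropping identical network benefits changes the ratio $2+r$ of Kung and Liao to about $(1+r)n$. Replacing the kink by exponential demand costs another factor of about $n$. These limits apply to every polynomial-time algorithm, including any refinement of ARSA.

Three cases remain open. First, if $\phi$ is superadditive and $g''(0)=0$ but $g$ is not linear near zero, as for $g=\tanh$, we only place the exponent of $n$ between one and two when $r>0$. Second, our lower bound for the kink uses facilities that lose money by themselves, so it does not cover $r=0$. Third, the classification assumes a finite market. Lemma 1 uses this assumption to bound the number of large facilities, and unbounded demand may require a different criterion.

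## References

Aboolian, R., O. Berman, D. Krass. 2007. Competitive facility location model with concave demand. *European Journal of Operational Research* **181**(2) 598–619.

Ahmed, S., A. Atamtürk. 2011. Maximizing a class of submodular utility functions. *Mathematical Programming* **128**(1) 149–169.

Bai, W., J.A. Bilmes. 2018. Greed is still good: Maximizing monotone submodular+supermodular functions. arXiv:1801.07413.

Feige, U., G. Kortsarz, D. Peleg. 2001. The dense $k$-subgraph problem. *Algorithmica* **29**(3) 410–421.

Feige, U., V.S. Mirrokni, J. Vondrák. 2011. Maximizing non-monotone submodular functions. *SIAM Journal on Computing* **40**(4) 1133–1153.

Håstad, J. 1999. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Mathematica* **182** 105–142.

He, Z., T.C.E. Cheng, J. Dong. 2026. When is heterogeneous distance-decay facility location tractable? A structural classification, exact methods, and a real-world study. arXiv:2607.16764.

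Kung, L.-C., W.-H. Liao. 2018. An approximation algorithm for a competitive facility location problem with network effects. *European Journal of Operational Research* **267**(1) 176–186.

Motzkin, T.S., E.G. Straus. 1965. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* **17** 533–540.

Niculescu, C.P., S. Sra. 2023. The Hornich–Hlawka functional inequality for functions with positive differences. arXiv:2301.08342.

Sviridenko, M., J. Vondrák, J. Ward. 2017. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research* **42**(4) 1197–1218.

Taylor, R. 2016. Approximation of the quadratic knapsack problem. *Operations Research Letters* **44**(4) 495–497.

Zuckerman, D. 2007. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* **3** 103–128.
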